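# The Price of Confounding in Instrument-Aided Offline Reinforcement Learning with a Known Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the confounded Markov decision process of Liao et al. (2024), the hidden confounder is the transition noise, and its law is known. Their algorithm estimates the dynamics from a mean restriction that ignores this law. We determine how much any algorithm can gain by using it. For one unknown effect vector, the exact asymptotic minimax risk is the value of an obstacle problem in which the noise density is the obstacle. In one dimension, confounding is free if and only if the noise is Gaussian. For policy learning, we find the minimax rate for every almost everywhere continuous noise density with finite variance, and the mean restriction always attains it. The sample complexity $H^4d_x/\epsilon^2$ of Liao et al. is tight for noise uniform on a ball. For another fixed noise law, confounding raises the sample complexity from $\widetilde O(H^2/\epsilon)$ to $\exp(\Theta(H^2/\epsilon))$, even with a strong instrument.

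## 1 Introduction

Offline reinforcement learning (RL) often relies on logs in which unrecorded variables influenced both actions and outcomes. An instrumental variable (IV) shifts the action, is independent of these variables, and has no direct effect on the outcome. Liao et al. (2024) model this situation by a confounded Markov decision process with IVs (CMDP-IV), whose transitions are
$$x_{h+1}=W^*\phi(x_h,a_h)+e_h .$$
The logging policy sees $e_h$, and the learner does not. Their IV-aided Value Iteration (IVVI) estimates $W^*$ from $\mathbb E[e_h\mid z_h]=0$ and then plans in the estimated model. With Gaussian noise, it finds an $\epsilon$-optimal policy from $O(\mu_{\rm IV}^{-4}\mu_B^{-2.5}H^4d_x\epsilon^{-2})$ samples. Here $H$ is the horizon, $d_x$ is the state dimension, $\mu_{\rm IV}$ is the instrument strength, and $\mu_B$ measures the conditioning of the instrument features.

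The planning phase of IVVI needs the whole law of $e_h$, while the estimation phase uses only its mean. For other noise laws this looks wasteful.

**Example 1 (Bounded disturbances).** If the noise is uniform and there is no confounding, observations near the edge of its support determine $W^*$ at rate $1/T$ from $T$ samples. Least squares achieves only $1/\sqrt T$.

**Example 2 (Noncompliance).** Suppose a randomized recommendation is followed only by patients whose unrecorded condition is not extreme. The instrument can still be strong, but treated patients never reveal the edge of the support.

The logging policy can therefore hide informative parts of the noise law. It cannot hide everything, because it must respond to the instrument. This raises the following question.

> *Given the noise law and the strength of the instrument, how far can any algorithm improve on the mean restriction?*

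We give three answers.

1. **The exact estimation constant (Theorem 1).** The least favorable logging policy treats a subpopulation whose noise density $u$ lies below the full density $p$, has mass $\sqrt{\mu_{\rm IV}}$, and is as flat as possible. The resulting obstacle problem tells exactly when two-stage least squares (2SLS) is minimax. It also shows that the factor $d_x$ in the estimation error can be removed for noise on a cube, but not for noise on a ball.
2. **The policy learning rate for each noise law (Theorem 3).** The rate is a total variation modulus of $p$, evaluated at the error of the mean restriction. In the worst case, using $p$ for estimation gains only a constant factor. The rate can be arbitrarily slow for laws that are easy without confounding.
3. **Tightness of $H^4d_x/\epsilon^2$ (Theorem 5).** For noise uniform on a ball, this dependence is optimal up to constants.

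### 1.1 Related Work

**RL with instruments.** Chen and Zhang (2023), Fu et al. (2022) and Xu et al. (2023) study sequential decisions with discrete instruments. Kakade et al. (2020) and Uehara and Sun (2022) study the transition model above with Gaussian noise and no confounding. These works do not determine how the noise law affects the minimax rate.

**IV regression beyond the mean.** The closest work is by Hansen et al. (2010), Cattaneo et al. (2012) and Poirier (2017). They show that independence and non-Gaussian errors allow improvements over 2SLS, and they study efficiency at a given data distribution. Saengkyongam et al. (2022) give a practical method that exploits independence. Our use of nonlinear functions of the residual comes from this literature. Our contribution is to compute the worst case over the confounding mechanism, which to our knowledge is new. Finite-sample analyses of linear IV (Xia et al., 2024) and minimax rates for nonparametric IV (Meunier et al., 2024) concern the mean restriction.

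**Bounded noise.** Li et al. (2024) obtain the rate $1/T$ for unconfounded system identification, and Zeng et al. (2025) prove that it is optimal. Our unconfounded benchmark is a variant of their set-membership method. We show that the fast rate does not survive confounding.

**Least favorable distributions.** Huber (1964) minimizes Fisher information over a neighborhood of an unknown noise law. Our variational problem is in the same spirit, but the noise law is fixed and the adversary chooses who is treated.

### 1.2 Notation

We write $d=d_x$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $G^+$ is the pseudoinverse of $G$. For a law $P$, its translate by $s$ is $P_s$. Total variation is $\mathrm{TV}\in[0,1]$. The distributional derivative on $\mathbb R^d$ in direction $\Delta$ is $\partial_\Delta$.

## 2 Problem Setup

### 2.1 CMDP-IV with a General Noise Law

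States lie in $\mathbb R^d$, the action set is finite, and the rewards $r_h(x,a)$ lie in $[0,1]$. In the *observation setting*,
$$a_h\sim\pi_{b,h}(\cdot\mid x_h,z_h,e_h),\qquad x_{h+1}=W^*\phi(x_h,a_h)+e_h,\qquad h\in[H].$$
The initial state, the i.i.d. instruments $z_h$ and the i.i.d. confounders $e_h\sim P$ are independent. In the *evaluation setting*, actions follow $a_h\sim\pi_h(\cdot\mid x_h)$ instead. The suboptimality of $\pi$ is $\|V_1^*-V_1^\pi\|_\infty$, where $V_1^\pi(x)$ is its expected total reward from $x$ and $V_1^*$ is the optimal value.

The data are $T$ independent tuples $(x_t,a_t,z_t,x_t')$. Each is the transition at a uniformly random step of an observed episode. Put $\phi_t=\phi(x_t,a_t)$. Then $e_t=x_t'-W^*\phi_t$ has law $P$ and is independent of $z_t$.

**Assumption (Noise).** Throughout, $P$ has mean zero, finite covariance $\Sigma$, and a density $p$ that is continuous almost everywhere.

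Liao et al. treat the case $P=N(0,\sigma^2I)$.

### 2.2 Minimax Risks

For instrument features $\psi$, let
$$A=\mathbb E[\psi(z)\phi(x,a)^\top],\qquad B=\mathbb E[\psi(z)\psi(z)^\top],\qquad \mu_B=\lambda_{\min}(B),\qquad \mu_{\rm IV}=\lambda_{\min}(A^\top B^{-1}A).$$
Fix $P$, $H$ and $\beta\in(0,1/2]$. The class $\mathfrak M(\mu)$ contains all instances in which $\|\phi\|,\|\psi\|\le1$, $\mathbb E[\phi\mid z]$ is linear in $\psi(z)$, $\mu_B\ge\beta$ and $\mu_{\rm IV}\ge\mu$. These are the parametric assumptions of Liao et al. They imply $d_\phi\le d_\psi\le1/\beta$ for the feature dimensions. The *unconfounded* subclass $\mathfrak M^0(\mu)$ consists of the instances in which $\pi_b$ ignores $e_h$.

The learner knows $P,H,\phi,\psi$ and $r$. Define
$$\mathrm{Est}_T(L)=\inf_{\hat W}\sup_{\mathfrak M(\mu),\ d_\phi=1}\mathbb E\min\{T\|\hat W-W^*\|^2,L\},\qquad \mathrm{Sub}_T=\inf_{\hat\pi}\sup_{\mathfrak M(\mu)}\mathbb E\|V_1^*-V_1^{\hat\pi}\|_\infty .$$
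Define $\mathrm{Est}^0_T(L)$ and $\mathrm{Sub}^0_T$ in the same way with $\mathfrak M^0(\mu)$.

## 3 Estimators

### 3.1 The Mean Restriction

Let $\hat A,\hat B,\hat C$ be the sample means of $\psi\phi^\top$, $\psi\psi^\top$ and $x'\psi^\top$. Set
$$\tilde W=\hat C(\hat A^\top)^+ .$$
Let $\tilde\pi$ be the policy obtained by value iteration with parameter $\tilde W$ and noise law $P$. This is a batch counterpart of IVVI.

### 3.2 A Refinement That Uses the Noise Law

Let $d_\phi=1$. Take a sequence $f_1,f_2,\dots$ that lists the $d$ coordinate functions and then a $C^1$-dense subset of $C_c^\infty(\mathbb R^d)$. For $N\ge d$, let $g$ be a vector of linear combinations of the functions $f_j-\mathbb Ef_j(e)$, $j\le N$, that forms an orthonormal basis of their span in $L^2(P)$. Its first and second derivatives are bounded.

Put $v(z)=\psi(z)^\top B^{-1}A/(A^\top B^{-1}A)^{1/2}$, and let $\hat v$ be its plug-in estimate (zero if undefined). With residuals $\tilde e_t=x_t'-\tilde W\phi_t$, define
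$$\hat G=\frac1T\sum_t\hat v(z_t)\phi_t\,Dg(\tilde e_t),\qquad \hat W_N=\tilde W+\hat G^+\frac1T\sum_t\hat v(z_t)g(\tilde e_t).$$
The choice $N=d$ gives 2SLS, whose worst-case asymptotic risk is $\operatorname{tr}\Sigma/\mu$.

## 4 Theory

### 4.1 Estimation

For a function $u$ with $|u|\le p$, define
$$\mathcal I_u(\Delta)=\int\frac{(\partial_\Delta u)^2}{p}$$
if $\partial_\Delta u=sp$ for some $s\in L^2(P)$, and $\mathcal I_u(\Delta)=\infty$ otherwise. This is a quadratic form on the subspace $S_u$ where it is finite. The trace of its inverse on $S_u$ is
$$\mathcal V(u)=\sum_{i=1}^d\sup_\Delta\{2\Delta_i-\mathcal I_u(\Delta)\}.$$
For example, $\mathcal V(p)$ is the trace of the inverse Fisher information. Call $u$ *feasible* if $0\le u\le p$ and $\int u=\sqrt\mu$. The obstacle problem is
$$\mathcal R_\mu(p)=\sup\{\mathcal V(u):u\text{ is feasible}\}.\tag{1}$$
For $d=1$, it reads $1/\mathcal R_\mu(p)=\inf_u\int (u')^2/p$.

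**Theorem 1 (Exact minimax risk).** *Let $p$ be bounded and $\mu\in(0,1)$. Then*
$$\lim_{L\to\infty}\liminf_{T\to\infty}\mathrm{Est}_T(L)=\lim_{L\to\infty}\limsup_{T\to\infty}\mathrm{Est}_T(L)=\mathcal R_\mu(p).$$
*The supremum in (1) is attained, and $0<\mathcal R_\mu(p)\le\operatorname{tr}\Sigma/\mu$. The corresponding limits of $\mathrm{Est}^0_T(L)$ equal $\mathcal V(p)/\mu$.*

**Corollary 2.** *Under the conditions of Theorem 1, the following hold.*

*(i) We have $\mathcal R_\mu(p)=\operatorname{tr}\Sigma/\mu$, so that 2SLS is minimax, if and only if some feasible $u$ satisfies $\nabla u(e)=-\sqrt\mu\,p(e)\Sigma^{-1}e$. For $d=1$ and variance $\sigma^2$, the condition is*
$$\sqrt\mu\int_e^\infty t\,p(t)\,dt\le\sigma^2p(e)\quad\text{for almost every }e.\tag{2}$$

*(ii) For $d=1$, the confounded and unconfounded limits coincide if and only if $P$ is Gaussian.*

*(iii) If $P$ is uniform on an interval and has variance $\sigma^2$, then*
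$$\mathcal R_\mu(p)=\begin{cases}\sigma^2/\mu,&\mu\le4/9,\\ \tfrac{27}{4}\sigma^2(1-\sqrt\mu),&\mu\ge4/9.\end{cases}$$

*(iv) Let $\Sigma=\sigma^2I$ and $\mu\le1/4$. If $P$ is uniform on a cube, then $\sigma^2/\mu\le\mathcal R_\mu(p)\le24\sigma^2/\mu$ in every dimension. If $P$ is uniform on a ball, then $\mathcal R_\mu(p)\ge d\sigma^2/(64\mu)$.*

**Remark (A threshold in instrument strength).** Condition (2) bounds the Stein kernel $p(e)^{-1}\int_e^\infty tp(t)\,dt$ (Stein, 1986). If this kernel is bounded, then below a threshold strength, knowledge of the entire noise law does not improve even the constant of 2SLS.

### 4.2 Policy Learning

The following modulus measures how visible a drift of size $\delta$ is within $H$ steps:
$$\Omega_H(\delta)=\sup_{\|s\|\le\delta}\mathrm{TV}(P^{\otimes H},P_s^{\otimes H}).$$

**Theorem 3 (Minimax suboptimality).** *There are $c,C>0$, depending only on $p$ and $\beta$, such that for all $H\ge2$, $T\ge1$ and $\mu\le1/8$,*
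$$cH\,\Omega_H\big((\mu T)^{-1/2}\big)\le\mathrm{Sub}_T\le CH\,\Omega_H\big((\mu T)^{-1/2}\big).$$
*The policy $\tilde\pi$ attains the upper bound. The lower bound holds with a binary instrument, two features and a known behavior policy.*

**Corollary 4 (Separation).** *Let $d=1$, and let $p$ vanish to the left of $e_0$ and be nonincreasing to its right. Put $\Lambda(t)=P(e\le e_0+t)$. In the range of Theorem 3,*
$$\mathrm{Sub}_T\asymp H\min\big\{1,H\Lambda\big((\mu T)^{-1/2}\big)\big\},\qquad \mathrm{Sub}_T^0\le C_\beta\frac{H^2\log(T+1)}{\mu^{3/2}T},$$
*where $C_\beta$ depends only on $\beta$.*

For fixed $\mu$ and $\epsilon\le cH$, this gives the following sample complexities. All laws are centered.

| Noise law | Confounded | Unconfounded |
|---|---|---|
| Uniform or exponential | $\Theta(H^4/\epsilon^2)$ | $\widetilde O(H^2/\epsilon)$ |
| Square of a Gaussian | $\Theta(H^8/\epsilon^4)$ | $\widetilde O(H^2/\epsilon)$ |
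| $\Lambda(t)=1/\log(1/t)$ near $0$ | $\exp(\Theta(H^2/\epsilon))$ | $\widetilde O(H^2/\epsilon)$ |

A concave $\Lambda$ can tend to zero arbitrarily slowly, so no rate holds for all noise laws. Yet $W^*$ is always estimable at rate $T^{-1/2}$.

**Theorem 5 (Dependence on horizon and dimension).** *Let $P$ be uniform on a centered ball in $\mathbb R^d$. For $H\ge2$, $T\ge1$ and $\mu\le1/8$,*
$$\mathrm{Sub}_T\asymp H\min\Big\{1,H\sqrt{d/(\mu T)}\Big\},$$
*with constants depending only on $\beta$. For $\epsilon\le cH$, the sample complexity is $\Theta(H^4d/(\mu\epsilon^2))$.*

**Remark (Comparison with IVVI).** Liao et al. use Gaussianity only to show that the transition law is Lipschitz in its mean. The uniform law on a ball has the same property with a dimension-free constant, by (5) below. Hence their factor $H^4d_x\epsilon^{-2}$ cannot be improved under the properties that their analysis uses. For Gaussian noise itself, $\Omega_H(\delta)\asymp\min\{1,\sqrt H\delta/\sigma\}$, and Theorem 3 gives $H^3/(\mu\epsilon^2)$ in fixed dimension.

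## 5 Conclusion and Discussions

Knowing the noise law can improve the estimation constant, by exactly the amount in (1). For a fixed law, it does not improve the worst-case rate of policy learning over the mean restriction.

Several limits should be noted. Theorem 1 is asymptotic and concerns one feature. We do not optimize the dependence on $\mu_B$. The behavior policies in our lower bounds may never take some action for certain values of $e_h$. The model allows this, and an overlap assumption conditional on $e_h$ could change the rates. Finally, the hard control problems store a memory state through discontinuous features and one large, known entry of $W^*$. In Theorem 5 that entry is exponential in $d$. This is consistent with the bound of Liao et al., which involves the initial estimation error but not $\|W^*\|$.

## Appendix A. Proof Sketch

Independence of $z$ and $e$ gives $\mathbb E[v(z)g(e)]=0$ for every centered $g$. The sensitivity of this moment to $W^*$ depends on the behavior policy only through $u(e)=p(e)\,\mathbb E[v(z)\phi\mid e]$. Bounded features force $|u|\le p$, and instrument strength forces $\int u\ge\sqrt\mu$. Compactness then shows that finitely many moments are nearly efficient for all $u$ at once. For the converse, we vary the behavior policy together with $W^*$ so that the score is $-z\nabla u/p$.

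For policy learning, the behavior policy treats only a smooth subpopulation. This makes shifts of size $(\mu T)^{-1/2}$ hard to detect in the data. The evaluation dynamics expose the full noise law and run a test for the shift, and the first action must bet on the outcome.

## Appendix B. Proofs

Write $\delta=(\mu T)^{-1/2}$. The lemmas are proved in Appendix C. The standard results (F1)–(F5) are stated in Appendix D.

**Lemma 6.** *In every instance of $\mathfrak M(\mu)$ there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le4\delta^2/\beta$ and $\mathbb E[\|\tilde W-W^*\|\mathbf 1_{\mathcal E}]\le2\delta\sqrt{\operatorname{tr}\Sigma/\beta}$.*

**Lemma 7.** *For every $\kappa<1$ there are a compactly supported Lipschitz function $\xi\ge0$ and a constant $K$ with*
$$\xi^2\le p,\qquad\int\xi^2\ge\kappa,\qquad\int(\partial_\Delta\xi)^2\le K^2\|\Delta\|^2 .$$
*Consequently $\mathcal I_{\xi^2}(\Delta)\le4K^2\|\Delta\|^2$. For the ball with covariance $\sigma^2I$ and $\kappa=1/2$, one can take $K=2/\sigma$.*

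### B.1 Proof of Theorem 1

Let $u$ be feasible and $\Delta\in S_u$. Integration by parts with a cutoff gives $\int(c^\top e)\,\partial_\Delta u=-\sqrt\mu\,c^\top\Delta$ for every vector $c$. Expanding the square therefore gives
$$\mathcal I_u(\Delta)=\mu\,\Delta^\top\Sigma^{-1}\Delta+\mathbb E\Big(\frac{\partial_\Delta u}{p}(e)+\sqrt\mu\,\Delta^\top\Sigma^{-1}e\Big)^2.\tag{3}$$
Thus $\mathcal I_u$ is positive definite and $\mathcal R_\mu(p)\le\operatorname{tr}\Sigma/\mu$. Lemma 7 with $\kappa=\sqrt\mu$ gives a feasible multiple of $\xi^2$, so $\mathcal R_\mu(p)>0$.

**Step 1: risk of $\hat W_N$.** Put $m(e)=\mathbb E[v(z)\phi\mid e]$. We have $\mathbb Ev^2=1$, $|\phi|\le1$, $z\perp e$ and $\mathbb E[v\phi]=\sqrt{\mu_{\rm IV}}$. Hence $m$ belongs to
$$\mathcal K=\{m\in L^2(P):|m|\le1,\ \mathbb Em\ge\sqrt\mu\},$$
which is weakly compact. Let $G_m=\mathbb E[m(e)Dg(e)]$. Then
$$I^N_m(\Delta):=\|G_m\Delta\|^2=\sup\big\{(\mathbb E[m\,\partial_\Delta f])^2:f\in\operatorname{span}(f_1,\dots,f_N),\ \operatorname{Var}f(e)\le1\big\}.$$
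Here we use that a smooth function which is constant $P$-a.s. has zero gradient $P$-a.s. Taking $f$ linear shows $I^N_m(\Delta)\ge\mu\Delta^\top\Sigma^{-1}\Delta$.

Fix $N$. All the following orders are uniform over the class. By Lemma 6, $\tilde W-W^*=O_P(T^{-1/2})$. Since $\mu_B\ge\beta$ and $\mu_{\rm IV}\ge\mu$, the coefficients of $\hat v-v$ are also $O_P(T^{-1/2})$. The function $Dg$ is bounded and Lipschitz, so $\hat G=G_m+O_P(T^{-1/2})$. Taylor's formula gives
$$g(\tilde e_t)=g(e_t)-\phi_tDg(\tilde e_t)(\tilde W-W^*)+O(\|\tilde W-W^*\|^2).$$
Also $T^{-1}\sum_tg(e_t)\psi(z_t)^\top=O_P(T^{-1/2})$. Substituting into the definition of $\hat W_N$ yields
$$\hat W_N-W^*=G_m^+\frac1T\sum_tv(z_t)g(e_t)+O_P(T^{-1}).$$
By independence, $v(z)g(e)$ has mean zero and identity covariance. The truncated loss is bounded and Lipschitz, so
$$\limsup_T\mathrm{Est}_T(L)\le\max_{m\in\mathcal K}\operatorname{tr}(G_m^\top G_m)^{-1}=\max_{m\in\mathcal K}\ \max_{\Delta^1,\dots,\Delta^d}\sum_i\{2\Delta^i_i-I^N_m(\Delta^i)\}.$$

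**Step 2: the limit in $N$.** The maximizing vectors $\Delta^i$ lie in a ball that does not depend on $m$ or $N$. The objective is continuous on the resulting compact set and decreases with $N$. For such a sequence, the maxima converge to the attained maximum of the pointwise limit, by the finite intersection property of the superlevel sets. Let $m^*$ be part of a maximizer of the limit, and put $I^\infty=\lim_NI^N_{m^*}$.

If $I^\infty(\Delta)<\infty$, then by density
$$\Big|\int m^*p\,\partial_\Delta f\Big|^2\le I^\infty(\Delta)\,\mathbb Ef(e)^2\qquad\text{for all }f\in C_c^\infty .$$
The Riesz representation theorem gives $\mathcal I_{m^*p}\le I^\infty$. Choose $c\le1$ so that $u^*=c|m^*|p$ is feasible. Since $\partial_\Delta|u|=\operatorname{sgn}(u)\partial_\Delta u$, we have $\mathcal I_{u^*}\le\mathcal I_{m^*p}$. Therefore $\limsup_T\mathrm{Est}_T(L)\le\mathcal V(u^*)$ for every $L$.

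**Step 3: regularization.** For the lower bound, fix $\varepsilon>0$ and a feasible $u_0$ with $S:=S_{u_0}\ne\{0\}$. Take $\xi$ from Lemma 7 with $\kappa>\sqrt\mu$, and set
$$u_1=(1-\gamma)u_0+\gamma\xi^2,\qquad u=\frac{u_1^2}{u_1+\eta}.$$
Choose $\gamma>0$ small, and then $\eta>0$ small. Then:

- $\int u>\sqrt\mu$, by monotone convergence.
- $\mathcal I_u\le\mathcal I_{u_1}\le(1+\varepsilon)\mathcal I_{u_0}$ on $S$. This uses that $t\mapsto t^2/(t+\eta)$ is 1-Lipschitz, that $\mathcal I$ is convex in its subscript, and (3).
- $u\le(1-\eta')p$ for some $\eta'>0$, since $p$ is bounded.
- $\partial_\Delta\sqrt u\in L^2(\mathbb R^d)$ for $\Delta\in S$. Indeed, $\partial_\Delta u_1\in L^2$ since $p$ is bounded, and $t\mapsto t/\sqrt{t+\eta}$ has a bounded continuous derivative.

**Step 4: a least favorable submodel.** Let $z$ be uniform on $\{\pm1\}$, and let $\psi(z)$ be its indicator vector. The actions are $\{-1,0,1\}$, and $\phi(x,a)=a$. Fix a bounded measurable $b:\mathbb R^d\to S$. For small $w\in S$, let $W^*=w$ and
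$$u_{w,z}=u\,(1+z\,w^\top b)\in[0,p].$$
The behavior policy plays $a=z$ with probability $u_{w,z}(e)/p(e)$ and plays $a=0$ otherwise. Then $\mu_B=1/2$ and $\mu_{\rm IV}=\frac12\sum_z(\int u_{w,z})^2\ge(\int u)^2$. So the instance belongs to $\mathfrak M(\mu)$.

Given $z$, the outcome $x'$ has subdensity $u_{w,z}(x'-zw)$ on $\{a=z\}$ and $(p-u_{w,z})(x')$ on $\{a=0\}$. Both square roots are differentiable in $L^2$ at $w=0$. For the first, use the last property of Step 3, boundedness of $b$, and continuity of translation in $L^2$. For the second, use that $ub/(p-u)$ is bounded. The score in direction $\Delta$, as a function of $x'$, is
$$z\Big(\Delta^\top b-\frac{\partial_\Delta u}{u}\Big)\ \text{ on }\{a=z\},\qquad -z\,\frac{u\,\Delta^\top b}{p-u}\ \text{ on }\{a=0\}.$$

The current state $x$ adds no information. It is independent of $(z,a,x')$, and its law is a fixed mixture of the initial law and the law of $x'$. At $w=0$, the variable $z$ is independent of $(|a|,x')$, so the score has conditional mean zero given $x'$. By (F2), the score of $x$ is zero.

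Let $\nabla_Su$ be the gradient along $S$, and put $b^*=(1-u/p)\nabla_Su/u$ on $\{u>0\}$. For $b=b^*$, both score expressions equal $-z\,\partial_\Delta u/p$, and the information is $\mathcal I_u(\Delta)$. Step 3 shows that $b^*\in L^2(u\,de)$ and that the information is continuous in $b\in L^2(u\,de)$. A bounded truncation of $b^*$ therefore gives a nonsingular information form that is at most $(1+\varepsilon)^2\mathcal I_{u_0}$. By (F1),
$$\lim_L\liminf_T\mathrm{Est}_T(L)\ge(1+\varepsilon)^{-2}\mathcal V(u_0).$$
Together with Step 2, this proves the limit formula and shows that $u^*$ attains (1).

**Step 5: no confounding.** In $\mathfrak M^0(\mu)$ the function $m$ is constant. Restricting $\mathcal K$ to constants in Steps 1 and 2 gives the upper bound $\mathcal V(\sqrt\mu\,p)=\mathcal V(p)/\mu$. For the lower bound, take $a=z$, $\phi=\sqrt\mu\,a$ and $w\in S_p$. Given $z$, this is a location model with finite information $\mu\mathcal I_p$. The score of $x$ is again zero, and (F1) applies. ∎

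### B.2 Proof of Corollary 2

(i) By (3), $\mathcal V(u)=\operatorname{tr}\Sigma/\mu$ exactly when $S_u=\mathbb R^d$ and the last term of (3) vanishes for all $\Delta$. The supremum in (1) is attained, which gives the first claim. For $d=1$, the only integrable solution is $u(e)=\sqrt\mu\,\sigma^{-2}\int_e^\infty tp(t)\,dt$. It is nonnegative and has mass $\sqrt\mu$, so it is feasible exactly under (2).

(ii) For Gaussian noise, $\sigma^2/\mu=\mathcal V(\sqrt\mu\,p)\le\mathcal R_\mu(p)\le\sigma^2/\mu$. Conversely, suppose the limits coincide. Then $\mathcal V(p)>0$, so $p$ has an absolutely continuous version, and $\sqrt\mu\,p$ minimizes $\int(u')^2/p$ over feasible $u$.

Let $J$ be a component of $\{p>0\}$. If $f\in C_c^\infty(J)$ and $\int f=0$, then $\sqrt\mu\,p+tf$ is feasible for small $|t|$. Hence $\int f'p'/p=0$, and so $(\log p)''$ is constant on $J$. The exponential of a quadratic cannot tend to zero at a finite endpoint. Thus $J=\mathbb R$ and $P$ is Gaussian.

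(iii) Rescale to $[-1,1]$, so that $\sigma^2=1/3$. Condition (2) becomes $\sqrt\mu\le2/3$. For larger $\mu$, write $u=m/2$, where $m\in H_0^1(-1,1)$ and $0\le m\le1$. Put $b=3(1-\sqrt\mu)$ and
$$m_0(e)=1-b^{-2}(|e|-1+b)_+^2 .$$
Then $m_0/2$ is feasible, and its information is $\frac12\int(m_0')^2=4/(3b)$. Every competitor $m$ has the same integral as $m_0$, so
$$\int m_0'(m-m_0)'=\frac2{b^2}\int_{|e|>1-b}(m-m_0)=\frac2{b^2}\int_{|e|\le1-b}(1-m)\ge0 .$$
By convexity $m_0$ is optimal. Hence $\mathcal R_\mu(p)=3b/4$.

(iv) Align the axes with the cube, whose side is $\sqrt{12}\sigma$. For feasible $u$ and nonzero $\Delta\in S_u$, let $\ell(e)$ be the largest $t$ for which $e+t\Delta$ lies in the cube. On almost every line parallel to $\Delta$, the function $u$ is absolutely continuous and vanishes outside the cube. Hence $\int\ell\,\partial_\Delta u=\int u=\sqrt\mu$. Moreover,
$$P(\ell>t)=\prod_i\Big(1-\frac{t|\Delta_i|}{\sqrt{12}\sigma}\Big)_+\le\exp\Big(-\frac{t\|\Delta\|_1}{\sqrt{12}\sigma}\Big),$$
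so $\mathbb E\ell^2\le24\sigma^2/\|\Delta\|_1^2$. Cauchy–Schwarz gives $\mathcal I_u(\Delta)\ge\mu\|\Delta\|_1^2/(24\sigma^2)$. Thus, for every sign vector $c$,
$$\sup_\Delta\{2c^\top\Delta-\mathcal I_u(\Delta)\}\le24\sigma^2/\mu .$$
The left side is a quadratic form in $c$ with trace $\mathcal V(u)$. Averaging over $c$ proves the upper bound. For the lower bound, multiply the one-dimensional optimizer by the uniform density of the other coordinates.

For the ball, take the feasible function $u=c\xi^2$ from Lemma 7, where $c\le2\sqrt\mu\le1$. Then $\mathcal I_u(\Delta)\le64\mu\|\Delta\|^2/\sigma^2$. ∎

### B.3 Proof of Theorem 3

The triangle inequality, translation invariance and subadditivity over products give
$$\Omega_H(t\delta)\le(1+t)\,\Omega_H(\delta)\quad(t\ge0),\qquad \Omega_H\le3\,\Omega_{\lfloor H/2\rfloor}.\tag{4}$$

**Lemma 8 (Adaptive shifts).** *For any policy and initial state, the evaluation trajectories under $W$ and $W^*$ are within total variation $64\,\Omega_H(\|W-W^*\|)$.*

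**Upper bound.** Total rewards lie in $[0,H]$, and $\tilde\pi$ is optimal for $\tilde W$. By Lemma 8, its suboptimality is at most $128H\,\Omega_H(\|\tilde W-W^*\|)$. Lemma 6 and (4) bound the expected suboptimality by
$$128H\big(1+2\sqrt{\operatorname{tr}\Sigma/\beta}\big)\Omega_H(\delta)+H\min\{1,4\delta^2/\beta\}.$$
By (4), $\Omega_H(\delta)\ge\frac12\Omega_1(1)\min\{1,\delta\}$, so the second term is at most $CH\,\Omega_H(\delta)$.

**Lower bound.** An *automaton* consists of a state set $[Q]$, initial states $\mathcal J\subseteq[Q]$, a measurable update $\Gamma:[Q]\times\mathbb R^d\to[Q]$, and rewards $\rho:[Q]\to[0,1]$. Starting from $q_1=j$, let $q_{h+1}=\Gamma(q_h,y_h)$ with $y_h$ i.i.d. from $P_w$. Define $U_w(j)=\mathbb E\sum_{h=2}^H\rho(q_h)$.

**Lemma 9 (Reduction).** *Let $\mu\le1/8$, and let $K$ be as in Lemma 7 with $\kappa=1/2$. Fix an automaton, a finite set $\mathcal W\subset\mathbb R^d$ and $\varepsilon>0$. There are instances $M_w\in\mathfrak M(\mu)$, $w\in\mathcal W$, with a binary instrument and two features, that differ only in $W^*$ and satisfy the following.*

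*(a) The laws of the data under $M_w$ and $M_{w'}$ are within total variation $4K\|w-w'\|/\delta$.*

*(b) Each policy determines a distribution $\nu$ on $\mathcal J$, not depending on $w$, such that its suboptimality in $M_w$ is at least $\max_jU_w(j)-\mathbb E_{j\sim\nu}U_w(j)-\varepsilon$.*

Take $\mathcal W=\{0,s\}$ with $0<\|s\|\le\delta/(8K)$. Put $n=\lfloor H/2\rfloor$ and $\tau=\mathrm{TV}(P^{\otimes n},P_s^{\otimes n})$. Choose a finite union of boxes $E$ with $P_s^{\otimes n}(E)-P^{\otimes n}(E)\ge\tau/2$.

Our automaton has two initial states. From the first, it records the cells of a finite partition in which $y_1,\dots,y_n$ fall. It then enters an absorbing state with reward $\mathbf 1_E(y_1,\dots,y_n)$. From the second, it waits $n$ steps and enters an absorbing state with reward $\frac12(P^{\otimes n}(E)+P_s^{\otimes n}(E))$. All other states have reward zero.

The first initial state is better under $s$, and the second is better under $0$. In both cases the gap is at least $(H-n)\tau/4\ge H\tau/8$. By (a) and (F3), any learner picks the worse one with average probability at least $1/4$. Letting $\varepsilon\to0$ gives $\mathrm{Sub}_T\ge H\tau/32$. Taking the supremum over $s$ and using (4),
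$$\mathrm{Sub}_T\ge\frac{H\,\Omega_H(\delta)}{96(1+8K)}.\qquad∎$$

### B.4 Proof of Corollary 4

For $s>0$, the density $p(\cdot-s)$ vanishes to the left of $e_0+s$ and dominates $p$ to its right. Hence $\Omega_H(\delta)=1-(1-\Lambda(\delta))^H$, and the first claim follows from Theorem 3.

For the second claim, put $\lambda=8(d_\phi+3)\log(T+1)/(\mu T)$. The claim is trivial if $\lambda\ge1$. Otherwise choose $t_0$ with $\Lambda(t_0)=\lambda$. Call a closed halfspace *heavy* if it contains at least $\mu T/8$ of the $\phi_t$. Call $W$ *admissible* if all residuals $x_t'-W\phi_t-e_0$ are nonnegative and every heavy halfspace contains a sample with residual at most $t_0$. The learner plans with an admissible $W$ if one exists.

Without confounding, the $e_t$ are independent of the $\phi_t$. By Sauer's lemma, halfspaces cut out at most $(T+1)^{d_\phi+1}$ subsets of the sample. So $W^*$ fails to be admissible with probability at most $(T+1)^{d_\phi+1}e^{-\lambda\mu T/8}\le1/T$. Also $\mathbb E\phi\phi^\top\succeq A^\top B^{-1}A\succeq\mu I$. By (F4) and $\lambda<1$, we have $T^{-1}\sum_t\phi_t\phi_t^\top\succeq\mu I/2$ except with probability $1/T$.

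Suppose both good events hold, and let $W\ne W'$ be admissible. Since $\|\phi_t\|\le1$, at least $\mu T/4$ samples satisfy $|(W-W')\phi_t|\ge\|W-W'\|\sqrt\mu/2$. After exchanging $W$ and $W'$ if necessary, the halfspace
$$\{\phi:(W-W')\phi\ge\|W-W'\|\sqrt\mu/2\}$$
is heavy. It contains a sample whose $W'$-residual is at most $t_0$ and whose $W$-residual is nonnegative. Thus $\|W-W'\|\le2t_0/\sqrt\mu$.

By concavity, $\Lambda(2t_0/\sqrt\mu)\le2\lambda/\sqrt\mu$. Coupling the trajectories step by step gives $\mathrm{Sub}^0_T\le4H^2\lambda/\sqrt\mu+2H/T$. Finally, $d_\phi\le1/\beta$. ∎

### B.5 Proof of Theorem 5

Let $\Sigma=\sigma^2I$. For $\|s\|=r$, the hyperplane bisecting $0$ and $s$ separates the regions where the two densities dominate each other. Hence $\omega(r):=\mathrm{TV}(P,P_s)=P(|e^{(1)}|\le r/2)$, where $e^{(1)}$ is the first coordinate. This coordinate has a symmetric log-concave density, so $\omega$ is concave. Chebyshev's inequality gives $\omega(4\sigma)\ge3/4$. With (F5), we obtain
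$$\tfrac34\min\{1,r/(4\sigma)\}\le\omega(r)\le r/\sigma.\tag{5}$$

By stepwise coupling, $\tilde\pi$ has suboptimality at most $2H^2\|\tilde W-W^*\|/\sigma$. Lemma 6 and the trivial bound $H$ give the upper bound.

For the lower bound, use Lemma 9 with $K=2/\sigma$ and $\mathcal W=\{\pm\sigma\delta/32\}^d$. Neighboring vertices give data laws within total variation $1/2$. The automaton has one initial state $j$ for each vertex, with reward one. It stays there while $y_h-j$ lies in the ball, and otherwise moves to an absorbing state with reward zero. With $\omega=\omega(\|w-j\|)$,
$$U_w(w)-U_w(j)=\sum_{h=1}^{H-1}\big(1-(1-\omega)^h\big)\ge\frac H8\min\{1,H\omega\}.$$
If $w$ and $j$ differ in $k$ coordinates, (5) bounds this from below by
$$cH\min\{1,H\delta\sqrt k\}\ge\frac kd\,cH\min\{1,H\delta\sqrt d\},$$
where $c>0$ is absolute. By (F3), $\mathbb Ek\ge d/4$ for uniform $w$. Let $\varepsilon\to0$. ∎

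## Appendix C. Proofs of Lemmas in Appendix B

### C.1 Proof of Lemma 6

We have $A^\top A\succeq\beta A^\top B^{-1}A\succeq\mu\beta I$ and $\mathbb E\|\hat A-A\|^2\le1/T$. Let $\mathcal E=\{\|\hat A-A\|\le\sqrt{\mu\beta}/2\}$. Markov's inequality gives the probability bound. Write $\hat C=W^*\hat A^\top+\Xi$, where $\Xi=T^{-1}\sum_te_t\psi(z_t)^\top$. On $\mathcal E$, we have $\|\tilde W-W^*\|\le2\|\Xi\|/\sqrt{\mu\beta}$. Finally, $\mathbb E\|\Xi\|^2\le\operatorname{tr}\Sigma/T$. ∎

### C.2 Proof of Lemma 7

The lower step functions of $p$ on dyadic grids increase to $p$ at its continuity points. So there are finitely many disjoint cubes $C_i$ with $\sum_i|C_i|\inf_{C_i}p>\kappa$. Inside each cube, place a smooth bump of height $(\inf_{C_i}p)^{1/2}$ that nearly fills it. Their sum is the required $\xi$. The bound on $\mathcal I_{\xi^2}$ follows from $\xi^2\le p$.

For the ball, whose radius is $R=\sigma\sqrt{d+2}$, take $\xi(e)=\sqrt{p(e)}\min\{1,2d(1-\|e\|/R)\}$. Then $\int\xi^2\ge(1-1/(2d))^d\ge1/2$ and $\int\|\nabla\xi\|^2\le4d^2/R^2$. By rotational symmetry, each unit direction contributes at most $4d/R^2\le4/\sigma^2$. ∎

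### C.3 Proof of Lemma 8

We split each likelihood ratio into a part that is small in $L^2$ and a part that is small in $L^1$. Such splittings are standard for sums of independent variables (Johnson and Schechtman, 1989).

Let $\tau=\Omega_H(\|W-W^*\|)$ and $r=32\tau$. We may assume $0<r\le1/2$. Fix $\|s\|\le\|W-W^*\|$, and put $q=p(\cdot-s)$ and $f=(q-p)/(q+p)$. Let $k$ be $f/r$ clipped to $[-1,1]$. Define
$$\lambda=\frac1r\int k\,(q-p)=\int(p+q)\min\{f^2/r^2,\ |f|/r\}.$$
Then $\int k^2(p+q)\le\lambda\le2\tau/r=1/16$.

We claim that $H\lambda\le1/4$. Otherwise, choose $n\le H$ with $1/8\le n\lambda\le1/4$. Let $\alpha_p=\int\exp(\mathrm ik)\,p$ and $\alpha_q=\int\exp(\mathrm ik)\,q$. Then $1-\lambda/2\le|\alpha_p|\le1$. The functions $k$ and $q-p$ have the same sign, and $|\sin k|\ge\frac45|k|$. Hence
$$\tfrac45r\lambda\le\operatorname{Im}(\alpha_q-\alpha_p)\le|\alpha_q-\alpha_p|=\Big|\int(\exp(\mathrm ik)-1)(q-p)\Big|\le r\lambda .$$
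So $\zeta=\alpha_q/\alpha_p-1$ satisfies $\frac45r\lambda\le|\zeta|\le\lambda$. Since $n|\zeta|\le1/4$, the binomial expansion gives $|(1+\zeta)^n-1|\ge\frac34n|\zeta|$. Testing the $n$-fold product laws against $\exp(\mathrm i\sum_hk(y_h))$ now gives
$$2\tau\ge|\alpha_q^n-\alpha_p^n|\ge\frac78\cdot\frac34\cdot\frac45\cdot\frac r8>\frac r{16}=2\tau .$$
This contradiction proves the claim.

Let $q_1$ equal $q$ on $\{|f|\le r\}$ and $p$ elsewhere. On the first set, $p\ge(p+q)/4$. Therefore
$$\int|q-q_1|\le r\lambda,\qquad\int\frac{(q_1-p)^2}{p}\le4r^2\lambda .$$
Put $Z=\int q_1\ge31/32$ and $\tilde q=q_1/Z$. Then
$$\mathrm{TV}(q,\tilde q)\le r\lambda\le\frac r{4H},\qquad \mathrm{KL}(\tilde q\,\|\,p)\le\frac{\operatorname{Var}_P(q_1/p)}{Z^2}\le\frac{5r^2}{4H}.$$

Under $W$, the residual $x_{h+1}-W^*\phi(x_h,a_h)$ has conditional density $q$, with $s=(W-W^*)\phi(x_h,a_h)$. Replace this density by $\tilde q$ at every step. By coupling, the trajectory law changes by at most $r/4$. By the chain rule and Pinsker's inequality, the new law is within $r\sqrt{5/8}$ of the law under $W^*$. The sum is at most $2r=64\tau$. ∎

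### C.4 Proof of Lemma 9

**Construction.** Let $\iota$ be the first basis vector, and let $L$ be large. Decode a state $x$ by letting $q(x)$ be the integer nearest to $x^{(1)}/L$ and $y(x)=x-q(x)L\iota$. Set
$$W^*=\sqrt2\,[\,w,\ QL\iota\,],\qquad b=\sqrt{2\mu}\Big/\!\int\xi^2\le\sqrt{8\mu}\le1 .$$
There are three *logging actions* $a^0,a^1,a^2$. In every state their features are $(0,0)$, $(b,0)$ and $(0,-1)$. The remaining actions are the elements $j\in\mathcal J$, with
$$\sqrt2\,\phi(x,j)=\begin{cases}(1,\ j/Q),&q(x)=Q+1,\\ \big(1,\ \Gamma(q(x),y(x))/Q\big),&q(x)\in[Q],\\ (0,0),&\text{otherwise.}\end{cases}$$
The reward is $\rho(\Gamma(q(x),y(x)))$ if $q(x)\in[Q]$, and zero otherwise.

The instrument is uniform on $\{1,2\}$, and $\psi$ is its indicator vector. If $z=2$, the behavior policy plays $a^2$. If $z=1$, it plays $a^1$ with probability $\xi(e)^2/p(e)$ and $a^0$ otherwise. Then $B=I/2$ and $A^\top B^{-1}A=\operatorname{diag}(\mu,1/2)$, so $M_w\in\mathfrak M(\mu)$.

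**Proof of (a).** The law of $(z,a,x')$ depends on $w$ only on $\{a=a^1\}$, where its subdensity is $\frac12\xi(x'-\sqrt2bw)^2$. The squared $L^2$ distance between the square-root densities under $w$ and $w'$ is thus at most
$$b^2K^2\|w-w'\|^2\le8\mu K^2\|w-w'\|^2 .$$
This quantity is subadditive over products and bounds $\mathrm{TV}^2$. The state $x$ is independent of the triple, and its law is a fixed mixture of the initial law and the law of $x'$. So the data can be simulated from $2T$ independent triples without knowing $w$. This proves (a).

**Proof of (b).** Start the evaluation at $x^\circ=(Q+1)L\iota$. Let $\mathcal G$ be the event that $|e_h^{(1)}|+2\max_{w\in\mathcal W}\|w\|<L/2$ for all $h$. Choose $L$ so that $2H\Pr(\mathcal G^c)\le\varepsilon$.

On $\mathcal G$, a first action $j\in\mathcal J$ starts the automaton at $j$ with inputs $y_h=w+e_h$. We have $x_{h+1}=q_hL\iota+y_h$ for as long as the actions lie in $\mathcal J$. After any logging action, $q(x)\le0$ for the rest of the episode, and no further reward is earned.

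Let $\nu$ be the law of the first action, with logging actions replaced by a fixed element of $\mathcal J$. The first action is independent of the noise, and rewards are nonnegative. Hence
$$V_1^\pi(x^\circ)\le\mathbb E_{j\sim\nu}U_w(j)+\varepsilon/2,\qquad V_1^*(x^\circ)\ge\max_jU_w(j)-\varepsilon/2.\qquad∎$$

## Appendix D. Supporting Results

**(F1)** (van der Vaart, 1998, Theorem 8.11.) Suppose an i.i.d. model is differentiable in quadratic mean at $w=0$ with nonsingular information $I$. For every estimator sequence and bowl-shaped loss $\ell$, the worst-case value of $\mathbb E_w\ell(\sqrt T(\hat w-w))$ over any neighborhood of $0$ has lower limit at least $\mathbb E\ell(N(0,I^{-1}))$.

**(F2)** (Le Cam and Yang, 1988.) Differentiability in quadratic mean is preserved when one passes to a possibly randomized statistic. The new score is the conditional expectation of the old score.

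**(F3)** (Assouad's lemma; Tsybakov, 2009, Chapter 2.) Suppose laws indexed by $\{\pm1\}^d$ are within total variation $1/2$ at neighboring vertices. Under the uniform prior, every estimator has expected Hamming error at least $d/4$. This includes $d=1$.

**(F4)** (Tropp, 2012.) If $\phi_t$ are i.i.d. in $\mathbb R^k$, $\|\phi_t\|\le1$ and $\mathbb E\phi_t\phi_t^\top\succeq\mu I$, then $\Pr(\lambda_{\min}(\sum_{t\le T}\phi_t\phi_t^\top)\le\mu T/2)\le k\exp(-\mu T/8)$.

**(F5)** (Lovász and Vempala, 2007, Lemma 5.5.) A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$.
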